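# A Square-Root Law for Multi-Stage Newton Methods on Nonconvex Functions with Lipschitz Third Derivative

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-stage methods such as M5 use one second-order matrix for several gradient evaluations. We determine how much this can gain, in the worst case and in high dimension, when the goal is a point with $\|\nabla f\|\le\varepsilon$. The function $f$ may be nonconvex, and it has an $L$-Lipschitz third derivative and initial gap at most $\Delta$. Put $N=\Delta L^{1/3}\varepsilon^{-4/3}$.

For $1\le K\le N$ and known $L$ and $\Delta$, we give a deterministic method that uses $K$ Hessians and $O(N^2/K)$ evaluations of $f$ and $\nabla f$, plus one additive term that is doubly logarithmic in the norm of the Hessian. For $K$ up to a small constant times $N$, every randomized method needs $\Omega(N^2/K)$ such evaluations, even if any fixed number of higher derivatives are bounded. For large $N$ and $1\le s\le N^2$, the optimal number of iterations with one Hessian and $s$ stages is therefore of order $N/\sqrt s$, apart from the additive term. If $\Delta=1$ and the first $p\ge3$ derivatives are all $1$-Lipschitz, the optimal number of gradient evaluations is $\Theta_p(\min\{\varepsilon^{-5/3},\varepsilon^{-8/3}/K\})$ for small $\varepsilon$ and $K\le c_p\varepsilon^{-4/3}$. All bounds count evaluations, not arithmetic or storage.

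**Keywords:** multi-stage methods, frozen Hessian, nonconvex optimization, third-order smoothness, oracle complexity, lower bounds

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is smooth and bounded below but need not be convex. The goal is an *$\varepsilon$-stationary point*, that is, a point with $\|\nabla f(x)\|\le\varepsilon$.

A classical way to save Hessian evaluations is to use one matrix for several stages, each of which evaluates a new gradient [1, 2]. The M5 scheme of Arroyo, Cordero and Torregrosa [3] has three such stages. De and Kumar [4] combined it with L-BFGS and proved R-linear convergence under strong convexity. Their experiments show fewer iterations but more gradient evaluations than L-BFGS. They ask whether the higher order of the scheme survives, and they leave the nonconvex case open.

For nonconvex functions, the global counterpart of the order of a method is its worst-case exponent. Cubic regularization needs $O(\varepsilon^{-3/2})$ iterations [5]. Methods that evaluate derivatives up to order $p$ need $O(\varepsilon^{-(p+1)/p})$ iterations when the $p$th derivative is Lipschitz [6], and this is optimal [7].

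Under third-order smoothness, two extreme uses of the Hessian are understood. With no Hessians and a Lipschitz gradient, Carmon, Duchi, Hinder and Sidford [8] need $\tilde O(\varepsilon^{-5/3})$ gradients. Zhou [9] proved a deterministic lower bound with this exponent, and Zhang et al. [10] proved a randomized one. With unrestricted access to Hessians, Nesterov [11] showed that third derivatives need not be evaluated for convex problems. For nonconvex problems, Doikov and Grapiglia [12] need $O(n^{1/3}\varepsilon^{-4/3})$ second-order evaluations. He and Zhang [13] need $\tilde O(\varepsilon^{-4/3})$ when the Hessian is also Lipschitz.

Intermediate Hessian budgets have been studied for functions with a Lipschitz Hessian. Following Doikov, Chayti and Jaggi [14], Adil, Bullins, Sidford and Zhang [15] showed that $K$ Hessians and $\tilde O(K^{-1/2}\varepsilon^{-9/4})$ gradients suffice. Wu et al. [16] gave matching lower bounds. These results do not use the higher smoothness on which high-order schemes rely.

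This leads to two questions. How many iterations can $s$ stages per Hessian save when higher smoothness is available? Does the saving keep growing with the smoothness of $f$?

There are two main difficulties. A Lipschitz third derivative does not limit how fast the Hessian changes, so a frozen matrix can become useless after a very short step. For a lower bound, the hard function must be ill-conditioned in a way that one Hessian reveals only locally, although its high derivatives are small.

Let $L$ be the Lipschitz constant of $\nabla^3f$, let $f(x_0)-\inf f\le\Delta$, and put

$$N:=\Delta L^{1/3}\varepsilon^{-4/3}. \tag{2}$$

A *first-order evaluation* returns $f$ and $\nabla f$ at one point. Our contributions are the following.

1. For $1\le K\le N$, we give a deterministic method with at most $K$ Hessians and $O(N^2/K)$ first-order evaluations, plus a term doubly logarithmic in the norm of the last Hessian (Corollary 5.2). The method uses $L$ and $\Delta$.
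2. For every $p\ge3$ and $1\le K\le c_pN$, every randomized method with $K$ Hessians needs $\Omega_p(N^2/K)$ first-order evaluations in sufficiently high dimension. This holds even with arbitrarily small positive Lipschitz constants for the derivatives of orders $4,\dots,p$ (Theorem 6.1).
3. On classes with bounded Hessian, the two bounds match up to constants (Theorem 6.7). They give $\Theta_p(N/\sqrt s)$ iterations for $s$-stage methods, under the conditions of Corollary 6.8(a). When $\Delta$ and the first $p$ Lipschitz constants equal one, they give $\Theta_p(\min\{\varepsilon^{-5/3},\varepsilon^{-8/3}/K\})$ first-order evaluations for small $\varepsilon$ and $K\le c_p\varepsilon^{-4/3}$.
4. With finite differences, the method needs no Hessians and $O(n+\sqrt n\,N)$ first-order evaluations, again up to the doubly logarithmic term (Corollary 5.3).

For example, with $K=\varepsilon^{-7/6}$ Hessians, the bound of [15] is no better than the Hessian-free rate $\varepsilon^{-5/3}$. With third-order smoothness the correct order is $\varepsilon^{-3/2}$.

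Section 2 describes the parts of the method and Section 3 analyzes them. Section 4 states the algorithm, and Section 5 bounds its cost. Section 6 proves the lower bound. Sections 7 and 8 contain a discussion and conclusions.

Norms of vectors are Euclidean, and norms of matrices and multilinear forms are the induced ones. The letter $C$ denotes absolute constants, while $c_p$ and $C_p$ depend only on $p$.

## 2 The multi-stage method

Dividing $f$, $\Delta$ and $\varepsilon$ by $L$ does not change $N$, so in Sections 2–4 we take $L=1$. The method has one integer parameter $j\ge1$. Put

$$r:=2^{-8}\varepsilon^{1/3},\qquad \rho:=2jr. \tag{3}$$

One matrix will serve for up to $j$ cycles. Each successful cycle costs $O(j)$ evaluations and decreases $f$ by a multiple of $r^4$.

### 2.1 The scaled functions

An iteration starts from a point $x$ and a symmetric matrix $B$ with

$$\|B-\nabla^2f(x)\|\le\rho^2. \tag{4}$$

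For $\tau\ge\rho$, let $S_\tau$ be obtained from $B$ by replacing each eigenvalue $\lambda$ with $\min\{1,\tau/\sqrt{|\lambda|}\}$, which is $1$ if $\lambda=0$. Define

$$\phi_\tau(z):=f(x+S_\tau z).$$

Preconditioning an accelerated method by a function of a frozen Hessian, with a final Newton step in the directions of large curvature, was used in [15].

### 2.2 Probes and tests

A *probe* of a function $\phi$ at $w$ along $v$, at scale $\tau\ge\|v\|$, evaluates $\phi$ at $w\pm v$ and $w\pm v/2$. It *passes* if all four values are at least $\phi(w)-\tau^4$. Otherwise it *fails* and returns the point with the lowest value. We use probes in two ways.

- The *segment test* on a pair $(w,y)$ probes $\phi_\rho$ at $w$ along $r(y-w)/\|y-w\|$, at scale $r$. It passes automatically if $w=y$.
- The *cubic test* at scale $\tau$ on vectors $(a_1,a_2,a_3)$ probes $\phi_\tau$ at $0$, at scale $\tau$, along the four vectors
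$$\frac\tau3\Big(\frac{a_1}{\|a_1\|}\pm\frac{a_2}{\|a_2\|}\pm\frac{a_3}{\|a_3\|}\Big).$$
It passes if all four probes pass, or if some $a_i$ is zero.

A failed cubic test gives a point $x'$ with $f(x')<f(x)-\tau^4$, which we call an *exit point at scale $\tau$*.

The segment test follows the "convex until proven guilty" principle of [8]. The cubic test takes the place of the bound on third derivatives that Nesterov [11] obtains from convexity.

### 2.3 The cycle and its acceptance rule

A cycle starts at a point $z_0$ with $\|z_0\|\le\rho-2r$. It works with $\phi:=\phi_\rho$ on the ball $Z:=\{z:\|z-z_0\|\le r/12\}$. Put

$$M:=180\rho^2,\qquad \sigma_i:=5\cdot4^{i-1}r^2,\qquad m_i:=\big\lceil 9\sqrt{M/\sigma_i}\,\big\rceil,$$

and let $\nu\ge1$ be the least index with $\sigma_\nu\ge\rho^2$.

Set $\Phi_0:=\phi$. For $i=1,\dots,\nu$, round $i$ defines

$$\Phi_i(z):=\Phi_{i-1}(z)+\tfrac{\sigma_i}2\|z-z_{i-1}\|^2.$$

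Starting from $u_0=v_0=z_{i-1}$, it performs the following steps for $k=0,\dots,m_i-1$, with $\theta_k=2/(k+2)$:

$$\begin{aligned}
y_k&=(1-\theta_k)u_k+\theta_kv_k,\\
v_{k+1}&=\operatorname{proj}_Z\big(v_k-\nabla\Phi_i(y_k)/(\theta_kM)\big),\\
y_k'&=(1-\theta_k)u_k+\theta_kv_{k+1}.
\end{aligned} \tag{5}$$

The point $u_{k+1}$ is whichever of $u_k$ and $y_k'$ has the smaller value of $\Phi_i$. The round ends with $z_i:=u_{m_i}$. After the last round, put

$$z_{\nu+1}:=\operatorname{proj}_Z\big(z_\nu-\nabla\Phi_\nu(z_\nu)/M\big).$$

The steps (5) are a standard accelerated scheme [17], and the accumulation of regularization terms comes from [18, 19].

The cycle ends with the first of the following rules that returns a point.

- **(A)** If $\|\nabla\phi(z_\nu)\|\le8r^3$, return $z_\nu$ as a *nearly stationary point*.
- **(B)** If $\|z_1-z_0\|>r/16$, return $z_1$ as a *descent point*.
- **(C)** Let $(y,y')$ run through the pairs $(y_k,y_k')$ of all rounds and the pair $(z_\nu,z_{\nu+1})$. With $h=y'-y$, apply the cubic test at scale $\rho$ to $(y+h/3,h,h)$. If a test fails, return its exit point.
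- **(D)** For every round $i$ and each of its steps $k$, apply the segment test to $(u_k,y_k)$ and to $(z_{i+1},y_k)$. If a test fails, return its lowest point as a descent point.

### 2.4 The correction stages

At a nearly stationary point $z$, only the scaled gradient is known to be small. The remaining components are removed by frozen Newton stages on shrinking subspaces. Put

$$\tau_i:=2^{20(3/2)^i}\rho,\qquad \bar x_0:=x+S_\rho z.$$

Let $\Pi_i$ be the spectral projector of $B$ for the eigenvalues with $|\lambda|>\tau_i^2$. Stage $i\ge0$ stops if $\|\nabla f(\bar x_i)\|\le\varepsilon$. Otherwise it computes

$$\bar x_{i+1}:=\bar x_i-B^{-1}\Pi_i\nabla f(\bar x_i), \tag{6}$$

where $B$ is inverted on the range of $\Pi_i$. With $S=S_{\tau_i}$, it then forms

$$\zeta_i:=S^{-1}(\bar x_i-x),\qquad h_i:=S^{-1}(\bar x_{i+1}-\bar x_i),$$
$$e_i:=S\nabla f(\bar x_{i+1})-(I-\Pi_i)S\nabla f(\bar x_i).$$

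It applies the cubic test at scale $\tau_i$ to $(\zeta_i+h_i/2,\,h_i,\,e_i)$. If the test fails, the corrections end with its exit point. If it passes, stage $i+1$ follows.

## 3 Convergence analysis

**Assumption 3.1** (Objective function) *The function $f$ is three times continuously differentiable on $\mathbb R^n$, its third derivative is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$.*

Throughout this section, Assumption 3.1 holds with $L=1$, and $B$ satisfies (4).

### 3.1 Consequences of Assumption 3.1

Since $\|S_\tau\|\le1$, each $\phi_\tau$ has a $1$-Lipschitz third derivative. Also $\|S_\tau BS_\tau\|\le\tau^2$. Writing $T_\tau:=\nabla^3\phi_\tau(0)$, we obtain

$$\|\nabla^2\phi_\tau(0)\|\le2\tau^2,\qquad \|\nabla^2\phi_\tau(z)-\nabla^2\phi_\tau(0)-T_\tau[z]\|\le\tfrac12\|z\|^2. \tag{7}$$

**Lemma 3.2** (Probes) *Let $\phi$ have a $1$-Lipschitz third derivative. If its probe at $w$ along $v$ at scale $\tau$ passes, then*

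$$|\nabla^3\phi(w)[v,v,v]|\le6\,\nabla^2\phi(w)[v,v]+25\tau^4.$$

*Proof* Let $a,b,c$ be the first three derivatives of $t\mapsto\phi(w+tv)$ at $0$, and put $\kappa=\frac{25}{24}\tau^4$. For $|t|\le1$, the cubic Taylor polynomial has error at most $\tau^4/24$. The values at $t=\pm1$ and $t=\pm\frac12$ therefore give

$$|a+c/6|\le b/2+\kappa,\qquad |a+c/24|\le b/4+2\kappa.$$

Hence $|c|/8\le3b/4+3\kappa$. □

**Lemma 3.3** (Tests)

*(a) If $\|y-w\|\le r/6$ and the segment test on $(w,y)$ passes, then $\phi_\rho+\frac{\sigma_1}2\|\cdot\|^2$ is convex on the segment $[w,y]$.*

*(b) If the cubic test at scale $\tau$ on $(a_1,a_2,a_3)$ passes, then*
$$|T_\tau[a_1,a_2,a_3]|\le170\,\tau\,\|a_1\|\|a_2\|\|a_3\|.$$

*Proof* (a) Let $\psi(t)=\phi_\rho(w+tv)$, where $v$ is the probe vector, and use the notation of the preceding proof. For $0\le t\le\frac16$,

$$\psi''(t)\ge b-|c|/6-r^4/72\ge-5r^4=-\sigma_1\|v\|^2.$$

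These values of $t$ cover the segment.

(b) We may assume that the $a_i$ are unit vectors. By Lemma 3.2 and (7), each probe vector $v$ satisfies $|T_\tau[v,v,v]|\le37\tau^4$. The polarization identity

$$24\,T_\tau[a_1,a_2,a_3]=\sum_{\delta,\delta'=\pm1}\delta\delta'\,T_\tau[a_1+\delta a_2+\delta'a_3]^3$$

gives $|T_\tau[a_1,a_2,a_3]|\le\frac4{24}\cdot27\cdot37\,\tau<170\tau$. □

### 3.2 Sufficient decrease in one cycle

**Proposition 3.4** *A cycle uses at most $Cj$ first-order evaluations, and one of the rules (A)–(D) returns a point. Every descent point $z'$ satisfies*

$$\|z'-z_0\|\le2r,\qquad \phi(z')\le\phi(z_0)-r^4/128. \tag{8}$$

*Proof* We have $\sqrt{M/\sigma_1}=12j$ and $\nu\le j$, so $\sum_im_i\le217j$. Each step, together with its tests, needs a bounded number of evaluations. This proves the cost bound.

All points in (5) lie in $Z$, and $Z$ lies in the ball of radius $\rho$ about $0$. The choice of $u_{k+1}$ gives, in round $i$,

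$$\phi(u_k)\le\Phi_i(u_k)\le\Phi_i(z_{i-1})=\Phi_{i-1}(z_{i-1})\le\dots\le\phi(z_0). \tag{9}$$

Put $d_i=\|z_i-z_{i-1}\|$. If (B) applies, then $\phi(z_1)\le\phi(z_0)-\frac{\sigma_1}2d_1^2$, which gives (8).

Suppose now that (A) and (B) do not apply and that all tests in (C) pass. For each pair $(y,y')$ in (C), Taylor's formula, (7) and Lemma 3.3(b) give

$$\begin{aligned}
\phi(y')-\phi(y)-\nabla\phi(y)^Th&\le\tfrac12\nabla^2\phi(0)[h,h]+\tfrac12T_\rho[y+h/3,h,h]+\tfrac14\rho^2\|h\|^2\\
&\le\tfrac{173}2\rho^2\|h\|^2.
\end{aligned}$$

Since $\sigma_\nu\le4\rho^2$, we have $\sum_{i\le\nu}\sigma_i<6\rho^2$. Hence, for these pairs and $i\le\nu$,

$$\Phi_i(y')\le\Phi_i(y)+\nabla\Phi_i(y)^T(y'-y)+\tfrac M2\|y'-y\|^2. \tag{10}$$

We claim that

$$2\sigma_id_{i+1}^2\le\Phi_i(z_i)-\Phi_i(z_{i+1}),\qquad 1\le i\le\nu. \tag{11}$$

For $i<\nu$, this is the inequality $\Phi_{i+1}(z_{i+1})\le\Phi_{i+1}(z_i)$. For $i=\nu$, the definition of $z_{\nu+1}$ and (10) give a decrease of at least $\frac M2d_{\nu+1}^2$, and $M\ge4\sigma_\nu$.

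By (9) and (11), every point $w$ at which (D) places a probe has $\phi(w)\le\phi(z_0)$. A failed test in (D) therefore returns a point satisfying (8).

It remains to show that the tests in (D) cannot all pass. Suppose that they do. Fix a round $i$, and put $w=z_{i+1}$ and

$$l_k(z)=\Phi_i(y_k)+\nabla\Phi_i(y_k)^T(z-y_k).$$

Lemma 3.3(a) gives $l_k(u_k)\le\Phi_i(u_k)$ and $l_k(w)\le\Phi_i(w)$. The point $v_{k+1}$ minimizes the strongly convex function $l_k(v)+\frac{M\theta_k}2\|v-v_k\|^2$ over $Z$. Using (10), we get

$$\begin{aligned}
\Phi_i(u_{k+1})&\le(1-\theta_k)l_k(u_k)+\theta_k\Big(l_k(v_{k+1})+\tfrac{M\theta_k}2\|v_{k+1}-v_k\|^2\Big)\\
&\le(1-\theta_k)\Phi_i(u_k)+\theta_k\Phi_i(w)+\tfrac{M\theta_k^2}2\big(\|w-v_k\|^2-\|w-v_{k+1}\|^2\big).
\end{aligned}$$

The gaps $\Phi_i(u_k)-\Phi_i(w)$ are nonnegative by (11). Subtract $\Phi_i(w)$, divide by $\theta_k^2$ and sum over $k$. Since $\theta_0=1$ and $(1-\theta_k)/\theta_k^2\le1/\theta_{k-1}^2$, this gives

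$$\Phi_i(z_i)-\Phi_i(z_{i+1})\le\frac{2M\|z_{i+1}-z_{i-1}\|^2}{(m_i+1)^2}\le\frac{2\sigma_i}{81}(d_i+d_{i+1})^2.$$

Comparison with (11) shows that $d_{i+1}\le d_i/8$.

As (B) does not apply, $\sum_id_i\le\frac87\cdot\frac r{16}<\frac r{12}$. Thus $z_{\nu+1}$ is an interior point of $Z$, and $\|\nabla\Phi_\nu(z_\nu)\|=Md_{\nu+1}$. Using $M\le180\sigma_\nu$, we obtain

$$\|\nabla\phi(z_\nu)\|\le Md_{\nu+1}+\sum_{i=1}^\nu\sigma_i\|z_\nu-z_{i-1}\|\le\Big(\frac{45}2+\frac{16}7\Big)\sigma_1d_1<8r^3.$$

Then (A) would have applied, which is a contradiction. □

### 3.3 Termination of the correction stages

**Proposition 3.5** *Let $\|z\|\le\rho$ and $\|\nabla\phi_\rho(z)\|\le8r^3$. The corrections end with an $\varepsilon$-stationary point or an exit point, no later than the first stage $i$ with $\tau_i^2\ge\|B\|$.*

*Proof* For $\tau'\ge\tau$, the eigenvalues of $S_{\tau'}S_\tau^{-1}$ lie in $[1,\tau'/\tau]$. They equal $1$ on the eigenspaces of $B$ with $|\lambda|\le\tau^2$.

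Put $\gamma_i=\|S_{\tau_i}\nabla f(\bar x_i)\|$. Then $\gamma_0\le2^{23}r^3=\varepsilon/2$ and $\|\zeta_0\|\le\rho$. We prove by induction that $\gamma_i\le\varepsilon$ at every stage that is reached.

Assume this up to stage $i$, and suppose that the test of stage $i$ passes. Write $S=S_{\tau_i}$. On the range of $\Pi_i$, the eigenvalues of $SBS$ are $\pm\tau_i^2$. Hence (6) gives

$$SBS\,h_i=-\Pi_iS\nabla f(\bar x_i),\qquad \|h_i\|\le\gamma_i/\tau_i^2.$$

The same bound holds at the earlier stages, and $\|\zeta_{k+1}\|\le\|\zeta_k+h_k\|$. So both $\zeta_i$ and $\zeta_i+h_i$ have norm at most $\rho+\varepsilon\sum_k\tau_k^{-2}\le2\rho$. Moreover,

$$e_i=\nabla\phi_{\tau_i}(\zeta_i+h_i)-\nabla\phi_{\tau_i}(\zeta_i)-SBS\,h_i.$$

By (4) and (7), $e_i$ is within $3\rho^2\|h_i\|$ of the vector $T_{\tau_i}[\zeta_i+h_i/2,h_i,\cdot\,]$. Taking the inner product with $e_i$ and using Lemma 3.3(b), we get

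$$\|e_i\|\le(3\rho^2+340\rho\tau_i)\|h_i\|\le343\,(\rho/\tau_i)\,\gamma_i.$$

Since $\tau_{i+1}/\tau_i=(\tau_i/\rho)^{1/2}$, the first observation of the proof gives

$$\gamma_{i+1}\le\gamma_i+\frac{\tau_{i+1}}{\tau_i}\|e_i\|\le\Big(1+343\sqrt{\rho/\tau_i}\Big)\gamma_i.$$

Now $343\sum_k\sqrt{\rho/\tau_k}<0.35<\ln2$. Hence $\gamma_{i+1}\le2\gamma_0\le\varepsilon$, which completes the induction.

If $\tau_i^2\ge\|B\|$, then $S_{\tau_i}=I$. In that case $\|\nabla f(\bar x_i)\|=\gamma_i\le\varepsilon$, and the stage stops. □

## 4 The algorithm

Algorithm 1 combines the parts described in Section 2.

**Algorithm 1** Multi-stage method with a frozen Hessian

**Require:** $x_0$, $\varepsilon>0$, an integer $j\ge1$; $r$ and $\rho$ as in (3)

1. Set $x\leftarrow x_0$.
2. Begin an iteration: obtain $B$ satisfying (4), and set $z\leftarrow0$.
3. Repeat $j$ times: run a cycle from $z$.
   - If it returns a descent point $z'$, set $z\leftarrow z'$.
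   - If it returns a nearly stationary point, run the corrections. If they find an $\varepsilon$-stationary point, **return** that point.
   - If the cycle or the corrections return an exit point $x'$, set $x\leftarrow x'$ and **go to** line 2.
4. Set $x\leftarrow x+S_\rho z$ and **go to** line 2.

By (8), every cycle starts at a point of norm at most $2r(j-1)=\rho-2r$. Propositions 3.4 and 3.5 therefore apply throughout.

## 5 Cost of the method

We return to general $L$. Then $r=2^{-8}(\varepsilon/L)^{1/3}$, and (4) becomes $\|B-\nabla^2f(x)\|\le L\rho^2$. Let $B_{\rm last}$ be the matrix of the last iteration, and put

$$\Lambda:=\ln\ln\big(16+\|B_{\rm last}\|/(L\rho^2)\big).$$

**Theorem 5.1** (Cost) *Under Assumption 3.1, Algorithm 1 returns an $\varepsilon$-stationary point. It uses at most $1+2^{39}N/j$ matrices $B$ and at most $Cj(N+1)+C\Lambda$ first-order evaluations.*

*Proof* Take $L=1$, so that $\Delta/r^4=2^{32}N$. An iteration that does not terminate the algorithm ends in one of three ways.

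- It completes $j$ cycles, and $f$ decreases by at least $jr^4/128$.
- It exits from a cycle, and $f$ decreases by at least $\rho^4\ge jr^4$.
- It exits from correction stage $i$, and $f$ decreases by at least $\tau_i^4\ge(i+1)jr^4$.

There are therefore at most $128\Delta/(jr^4)=2^{39}N/j$ such iterations.

The cost is at most $Cj^2$ in the first two cases and at most $C(j^2+i+1)$ in the third. In each case it is at most $Cj/r^4$ times the decrease of $f$. These iterations thus cost at most $CjN$ in total.

In the last iteration, every cycle but one decreases $f$ by at least $r^4/128$. Its cycles therefore cost at most $Cj(N+1)$. By Proposition 3.5, its corrections cost at most $C\Lambda$. □

**Corollary 5.2** (Hessian budget) *Under Assumption 3.1, let $K$ be an integer with $1\le K\le N$. An $\varepsilon$-stationary point can be found deterministically with at most $K$ Hessians and at most $C(N^2/K+\Lambda)$ first-order evaluations.*

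*Proof* Take $B=\nabla^2f(x)$ and $j=\lfloor2^{39}N/K\rfloor+1$. □

**Corollary 5.3** (Gradients only) *Under Assumption 3.1, an $\varepsilon$-stationary point can be found deterministically with no Hessians and at most $C(n+\sqrt n\,N+\Lambda)$ first-order evaluations.*

*Proof* A central difference of gradients with step $h$ gives a column of $\nabla^2f(x)$ with error at most $Lh^2/6$. With $h=\rho n^{-1/4}$, the symmetrized difference matrix is an admissible $B$, and it costs $2n$ evaluations. Take $j=\lceil\sqrt n\rceil$. □

For fixed smoothness constants, Corollary 5.3 improves on both the bound $\tilde O(\varepsilon^{-5/3})$ of [8] and the bound $\tilde O(n+n^{1/3}\varepsilon^{-3/2})$ of [15] when $n=o(\varepsilon^{-2/3})$.

## 6 Optimality of the method

### 6.1 Test functions and oracle model

For $p\ge3$ and $R>0$, let $\mathcal F_p(\Delta,L,R)$ consist of the infinitely differentiable functions, in any dimension, that satisfy

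$$f(0)-\inf f\le\Delta,\qquad \sup_x\|\nabla^{k+1}f(x)\|\le LR^{3-k}\quad(1\le k\le p). \tag{12}$$

They satisfy Assumption 3.1 with $x_0=0$. Large $R$ makes the Lipschitz constants of orders $4,\dots,p$ as small as desired. The choice $L=R=1$ makes all $p$ constants equal to one.

A *Hessian evaluation* returns $f$, $\nabla f$ and $\nabla^2f$ at one point. A method chooses each point, the type of each evaluation and its output as measurable functions of the earlier answers and a random seed. Its storage and arithmetic are unrestricted.

**Theorem 6.1** (Lower bound) *For every $p\ge3$ there is $c_p>0$ with the following property. Let $K$ be an integer with $1\le K\le c_pN$, and let $R\ge\Delta/(K\varepsilon)$. Then there is a dimension in which every randomized method with at most $K$ Hessian evaluations and at most $c_pN^2/K$ first-order evaluations, on some $f\in\mathcal F_p(\Delta,L,R)$, outputs an $\varepsilon$-stationary point with probability less than $1/2$.*

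The proof uses a chain of variables that must be discovered in order, as in [7]. The chain is divided into windows. Each window lowers the function by $O(j)$ and takes $j^2$ gradients to cross. Its ill-conditioned part is multiplied by the square of a gate variable, so a Hessian cannot reveal that part before the gate has been found. The use of paths with an averaged output is taken from Zhou [9].

### 6.2 The chain polynomial

Fix integers $j,W\ge1$. Let $\Theta=2\cdot10^4$, and let $q$ be the least integer with $2^q\ge10^{15}j$.

A *site* has its own coordinates, a weight $\omega$, and two linear forms $\alpha$ and $\beta$ in those coordinates. A *window* consists of the following sites, in this order.

- There are $q+1$ *amplifiers*, with weights $\omega=1,2,\dots,2^q$. Each has one coordinate $z$, and $\alpha=\beta=\omega^{-1/4}z$.
- There is one *gate*, with weight $2^q$. It has one coordinate $t$, and $\alpha=\beta=t/(\Theta j)$.
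- There are $j$ *paths*, with weight $1$. Each has coordinates $y\in\mathbb R^{3j}$, and $\alpha=a^Ty$, $\beta=b^Ty$. Here $a$ and $b$ are $j^{-1/2}$ times the indicator vectors of the first and the last $j$ coordinates.

Concatenate $W$ windows and number the sites $i=1,2,\dots$. Put $\beta_0=\omega_0=1$ and $\mu_i=\min\{\omega_{i-1},\omega_i\}$. Then $\mu_i\ge\omega_i/2$.

Let $(Dy)_k=y_{k+1}-y_k$ for $1\le k<3j$. With $z$ now denoting the vector of all coordinates, define

$$P(z):=\sum_i\Big[\frac{\omega_i}4(\alpha_i^4+\beta_i^4)-\mu_i(\beta_{i-1}+\alpha_i)^3\Big]+\frac12\sum_{\text{paths}}\big(\|y\|^2+t^2\|Dy\|^2\big). \tag{13}$$

In the last sum, $t$ is the gate in the window of the path. We write $z^w$ and $\nabla_wP$ for the coordinates and the partial gradient of window $w$.

The weights of one window sum to at most $Cj$. Also

$$\mu_i|\beta_{i-1}+\alpha_i|^3\le4\omega_{i-1}|\beta_{i-1}|^3+4\omega_i|\alpha_i|^3. \tag{14}$$

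Since $v^4/4-4|v|^3$ is bounded below, it follows that

$$P(0)=-1,\qquad \inf P\ge-CjW. \tag{15}$$

We assign consecutive *levels* $1,2,\dots$ to the coordinates along the chain. Each amplifier and each gate occupies one level. In a path, the first $j$ coordinates share one level, each of the next $j$ has its own level, and the last $j$ share one level. A window thus has $J:=q+2+j(j+2)\ge j^2$ levels.

Let $P^\circ$ be $P$ without the terms $\frac12\|y\|^2$.

**Lemma 6.2** (Levels) *Let $\ell\ge0$, and count the factors of a monomial of $P^\circ$ with multiplicity.*

*(a) If one factor has level above $\ell+1$, then at least two have level above $\ell$.*

*(b) If one factor has level above $\ell+J$, then at least three have level above $\ell$.*

*Proof* The monomials of $(1+\alpha_1)^3$ involve only level $1$. Every other monomial from the first sum in (13) has degree at least three and involves at most two consecutive levels. The remaining monomials have the form $t^2y_ky_l$. Here $y_k$ and $y_l$ have equal or consecutive levels, and $t$ precedes them in the same window. Both statements follow in each case. □

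### 6.3 Approximate stationary points of the chain

**Lemma 6.3** (Uniform bounds) *Suppose that, for every window $w$, there is $\lambda_w\ge0$ with $\|\nabla_wP(z)+\lambda_wz^w\|\le1$. Then:*

*(a) $|\alpha_i|\le25$ and $|\beta_i|\le25$ at every site;*

*(b) $t^2\|Dy\|^2\le25^4$ for every path;*

*(c) $\nabla_wP(z)^Tz^w\ge-C_1j$ for every window, where $C_1\ge1$ is an absolute constant.*

*Proof* Let $A$ be the maximum of $1$ and all $|\alpha_i|$ and $|\beta_i|$. Let $z_i$ denote the coordinates of site $i$. Differentiating (13) gives

$$\nabla_{z_i}P^Tz_i\ge\omega_i(\alpha_i^4+\beta_i^4)-24\omega_iA^3, \tag{16}$$

and for a path we may add $\|y\|^2+t^2\|Dy\|^2$ to the right-hand side.

By hypothesis, the left-hand side is at most $\|z_i\|$. For an amplifier or a gate, $\|z_i\|\le\omega_iA$. For a path, $\|y\|\le\|y\|^2+1$. Hence $\alpha_i^4+\beta_i^4\le25A^3$ at every site, and $t^2\|Dy\|^2\le25A^3$ for every path.

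The first inequality implies $A\le25$, which proves (a) and (b). Summing (16) over a window proves (c). □

The next lemma shows that the chain has no approximate stationary point until its last site has moved. The main step is to show that the paths cannot hold their gate near zero.

**Lemma 6.4** (Propagation) *If $\|\nabla_wP(z)\|\le\frac12$ for every window, then $\beta_i\ge1$ at every site.*

*Proof* Lemma 6.3 applies with $\lambda_w=0$. We first prove that, in every window,

$$|t|\sum_{\text{paths}}\|Dy\|^2\le3\cdot10^9. \tag{17}$$

For one path, put $e=\nabla_yP$. By Lemma 6.3(a),

$$(I+t^2D^TD)y=\xi a+\xi'b+e,\qquad |\xi|+|\xi'|\le\bar\xi:=5\cdot10^4.$$

Write $Dy=v+v'$, where

$$v=D(I+t^2D^TD)^{-1}(\xi a+\xi'b),\qquad v'=D(I+t^2D^TD)^{-1}e.$$

The singular values $\varsigma$ of $D$ lie in $[0,2]$, where $|t|\varsigma^2/(1+t^2\varsigma^2)^2\le1$. Hence $|t|\|v'\|^2\le\|e\|^2$.

The vector $v$ satisfies $v+t^2DD^Tv=D(\xi a+\xi'b)$. The right-hand side has at most two nonzero entries, of sizes $|\xi|/\sqrt j$ and $|\xi'|/\sqrt j$. Therefore

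$$E:=\|v\|^2+t^2\|D^Tv\|^2\le\bar\xi\,\|v\|_\infty/\sqrt j.$$

Setting $v_0=v_{3j}=0$, we also have

$$2\|v\|_\infty^2\le\sum_k|v_k^2-v_{k-1}^2|\le2\|v\|\|D^Tv\|.$$

Thus $|t|\|v\|_\infty^2\le E/2$. Combining the two bounds gives $|t|\|v\|^2\le|t|E\le\bar\xi^2/(2j)$. Summing over the $j$ paths bounds the left-hand side of (17) by $\bar\xi^2+\frac12$, which proves (17).

We now use induction on $i$, starting from $\beta_0=1$. Assume $\beta_k\ge1$ for all $k<i$, and write $\alpha=\alpha_i$ and $\beta=\beta_i$. Then $(\beta_{i-1}+\alpha)^2\ge(1+\alpha)_+^2$. The coupling to the next site, if there is one, contributes a nonpositive amount to every partial derivative at site $i$.

*Amplifiers and gates.* The partial derivative at the site is at least $-\frac12$. For an amplifier, multiply this inequality by $\omega_i^{-3/4}$. For a gate, use (17) and multiply by $\Theta j/2^q\le2\cdot10^{-11}$. Since $\mu_i\ge\omega_i/2$, both cases give

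$$\tfrac32(1+\alpha)_+^2-2\alpha^3\le\tfrac12.$$

On $\alpha\le1$, the left-hand side has minimum $\frac58$, attained at $\alpha=-\frac12$. Hence $\beta=\alpha>1$.

*Paths.* The gate precedes the path, so $t\ge\Theta j$ by the induction hypothesis. Let $\gamma$ be $j^{-1/2}$ times the sum of the middle $j$ coordinates of $y$. By the Cauchy–Schwarz inequality and Lemma 6.3(b), any two of $\alpha,\beta,\gamma$ differ by at most

$$\sqrt3\,j\|Dy\|\le625\sqrt3/\Theta<0.1.$$

The inner product of $\nabla_yP$ with $j^{-1/2}(1,\dots,1)$ is at least $-\sqrt3/2$. Therefore

$$\alpha^3+\beta^3+\alpha+\beta+\gamma-3(1+\alpha)_+^2\ge-\sqrt3/2. \tag{18}$$

Suppose that $\beta<1$, so that $\alpha<1.1$. If $\alpha\ge0$, then $\alpha^3\le1.21\alpha$ and $\beta^3\le\alpha+0.1$, so the left-hand side of (18) is at most $-2.7$. If $\alpha<0$, it is at most $0.21+3\alpha-3(1+\alpha)_+^2\le0.21-\frac94$. Both cases contradict (18). □

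### 6.4 A random smooth function

We now hide each coordinate of $P$ in a space of large dimension $d$. Let $P$ have $m$ coordinates, indexed by $\iota$, and put $n=md$. Write $x=(x_\iota)$ with $x_\iota\in\mathbb R^d$, and let $x^w$ collect the blocks of window $w$.

Choose independent, uniformly distributed unit vectors $u_\iota\in\mathbb R^d$, and define

$$z_\iota(x):=u_\iota^Tx_\iota,\qquad Q(x):=P^\circ(z(x))+\frac12\sum_{\iota\text{ in a path}}\|x_\iota\|^2.$$

Fix two smooth functions on $[0,\infty)$. The function $\chi$ takes values in $[0,1]$, equals $1$ on $[0,1]$ and vanishes on $[2,\infty)$. The function $h$ is nondecreasing, vanishes on $[0,\frac12]$ and has $h'=1$ on $[1,\infty)$.

For a radius $\hat R\ge8C_1j$, let $\Psi$ replace each $x^w$ by $\chi(\|x^w\|/\hat R)\,x^w$. Let $\Xi\in(\mathbb R^{n+1})^{\otimes4}$ have independent standard normal entries, independent of $u$. Define

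$$F(x):=Q(\Psi(x))+C_2\hat R^4\sum_wh\big(\|x^w\|/\hat R\big)+\frac\eta{\sqrt d}\big\langle\Xi,(1,\Psi(x))^{\otimes4}\big\rangle. \tag{19}$$

The last term will mask the weak signals that undiscovered coordinates leave in the derivatives.

**Lemma 6.5** *There are an absolute constant $C_2$ and a number $\eta>0$, independent of $d$, such that the following hold with probability tending to one as $d\to\infty$.*

*(a) $F(0)-\inf F\le C_3jW$, with $C_3$ absolute.*

*(b) $\|\nabla^kF\|\le C_p\hat R^{4-k}$ everywhere, for $2\le k\le p+1$.*

*(c) If $\|\nabla F(x)\|\le\frac1{16}$, then $\|x^w\|<\hat R$ for all $w$, and the coordinates of the last level satisfy $\sum_\iota z_\iota(x)^2\ge1$.*

*Proof* Take a $\frac18$-net of the unit sphere of $\mathbb R^{n+1}$ with at most $17^{n+1}$ points. The norm of $\Xi$ as a multilinear form is at most twice its largest absolute value on quadruples from the net. By a union bound, this norm is at most $10\sqrt{n+1}$ with probability tending to one. We work on that event.

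The map $\Psi$ and its derivatives are bounded independently of $d$, and $(n+1)/d\le m+1$. So we can choose $\eta$, independently of $d$, such that the last term of (19) and its derivatives up to order $p+1$ are bounded by $\min\{\frac1{16},\hat R^{3-p}\}$.

(a) This follows from (15), because $Q(0)=P(0)$, $Q(x)\ge P(z(x))$ and $h\ge0$.

(b) Write $Q=\sum_wQ_w$, where $Q_w$ collects the terms belonging to the sites of window $w$. It is a polynomial of degree four in $v=(x^{w-1},x^w)$. At every site, $\omega_i(\alpha_i^4+\beta_i^4)\le C\|z_i\|^4$. Together with (14), this gives $|Q_w(v)|\le C(j+\|v\|^4)$.

Hence $\hat R^{-4}Q_w(\hat R\,\cdot)$ is bounded on the unit ball by an absolute constant. Restriction to lines bounds its homogeneous parts, and polarization then bounds all its derivatives on the ball of radius $3$. By the chain rule, the $k$th derivative of $Q_w\circ\Psi$ is bounded by $\hat R^{4-k}$ times a constant depending only on $k$. For $k\ge1$, the same is true of $\hat R^4h(\|x^w\|/\hat R)$.

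For $k\ge2$ and any vector $v\in\mathbb R^n$, we have $\sum_w\|(v^{w-1},v^w)\|^k\le2^{k/2}\|v\|^k$. Summing the directional derivatives over the windows and polarizing therefore proves (b), with a constant independent of $W$.

(c) By the case $k=1$ above, $\|\nabla_w(Q\circ\Psi)\|\le C\hat R^3$. Choose $C_2=C+1$. If some $\|x^w\|\ge\hat R$, then $\|\nabla F(x)\|\ge\hat R^3-\frac1{16}>\frac1{16}$.

So under the hypothesis all $\|x^w\|<\hat R$, and $\Psi$ is the identity near $x$. It follows that

$$\|\nabla_wQ(x)+\lambda_wx^w\|\le\tfrac18, \tag{20}$$

where $\lambda_w\ge0$, and $\lambda_w=0$ unless $\|x^w\|\ge\hat R/2$. Taking components along the vectors $u_\iota$ gives $\|\nabla_wP(z)+\lambda_wz^w\|\le\frac18$ for $z=z(x)$.

By Lemma 6.3(c), $\nabla_wQ(x)^Tx^w\ge\nabla_wP(z)^Tz^w\ge-C_1j$. The inner product of the vector in (20) with $x^w$ now gives

$$\lambda_w\|x^w\|\le\tfrac18+2C_1j/\hat R\le\tfrac38.$$

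Thus $\|\nabla_wP(z)\|\le\frac12$ for every $w$. By Lemma 6.4, the last site has $\beta\ge1$. This form has norm one and involves only the last level, which proves (c). □

### 6.5 What the evaluations reveal

The next proof bounds the information gained by each evaluation recursively, in the spirit of Simchowitz, El Alaoui and Recht [20]. Gaussian tensors also appear in the first-order lower bound of [10].

**Lemma 6.6** *Let $G+KJ<WJ$. Apply a method with at most $G$ first-order and $K$ Hessian evaluations to $F$. The probability that its output $\hat x$ satisfies $\|\nabla F(\hat x)\|\le\frac1{16}$ tends to zero as $d\to\infty$, uniformly over all such methods.*

*Proof* Fix the seed. By adding unused evaluations, we may assume that the method makes exactly $T=G+K$ of them.

Regard each $u_\iota$ as a unit vector of $\mathbb R^{n+1}$ supported on its block, and put $u_0=(1,0)$. Replace each monomial of $P^\circ$ by the tensor product of the corresponding vectors $u_\iota$, padded with copies of $u_0$ to order four. This gives a tensor $U$ with

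$$P^\circ(z(x))=\langle U,(1,x)^{\otimes4}\rangle.$$

Let $U_\ell$ be the part of $U$ that involves only levels at most $\ell$. The only unknown part of $F$ is the tensor $Y=U+\eta d^{-1/2}\Xi$.

*A stronger oracle.* Let $V_k$ be the span of the vectors $(1,\Psi(x))$ over the first $k$ evaluation points, where the output counts as point $T+1$. For $o\in\{1,2\}$, let $\mathcal S_o(V)$ be the span of the product tensors having at least $4-o$ factors in $V$.

By the chain rule, the first $k$ answers are determined by the projection of $Y$ onto

$$\mathcal A_k:=\mathcal S_1(V_k)+\mathcal S_2(V_{k'}).$$

Here $k'\le k$ is the index of the latest Hessian evaluation, and the second term is absent if there has been none. These spaces increase with $k$. Put $\mathcal A_0=\{0\}$, and let $\Gamma_k$ be the orthogonal projector onto $\mathcal A_k\cap\mathcal A_{k-1}^\perp$.

We reveal $Y_k=\Gamma_kY$ at step $k$. The projector $\Gamma_k$ is determined by the earlier observations and is orthogonal to the earlier projectors. Hence, given $u$ and the past, $Y_k$ is Gaussian with mean $\Gamma_kU$ and covariance $(\eta^2/d)\Gamma_k$. Call the resulting joint law $\mathbb P$.

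*A reference law.* Put $\ell_0=0$. Let $\ell_k=\ell_{k-1}+1$ if evaluation $k$ is first-order, and $\ell_k=\ell_{k-1}+J$ otherwise. Define $\mathbb Q$ in the same way as $\mathbb P$, but with mean $\Gamma_kU_{\ell_k}$ at step $k$.

Let $\kappa_k$ be the relative entropy of $\mathbb P$ with respect to $\mathbb Q$ for the variables $(u,Y_1,\dots,Y_k)$, so that $\kappa_0=0$. Put

$$b_k:=\sum_{\operatorname{level}(\iota)>\ell_{k-1}}\|\operatorname{proj}_{V_k}u_\iota\|^2.$$

*The overlaps bound the entropy.* Consider a product of four unit vectors, and split each factor along $V\oplus V^\perp$. A component lying in $\mathcal S_o(V)$ has at most $o$ factors in $V^\perp$. So, for any $o+1$ chosen factors, the squared norm of the projection onto $\mathcal S_o(V)$ is at most the sum of their squared projections onto $V$.

Each product tensor in $U-U_{\ell_k}$ has a factor of level above $\ell_k\ge\ell_{k'}$. By Lemma 6.2, its squared projections onto $\mathcal S_1(V_k)$ and $\mathcal S_2(V_{k'})$ are at most $2b_k$ and $3b_{k'}$. Since $V_{k'}\subseteq V_k$, both spaces are spanned by subsets of one orthonormal product basis. Its squared projection onto $\mathcal A_k$ is therefore at most $2b_k+3b_{k'}$.

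Let $A$ be the sum of the absolute values of the coefficients of $P^\circ$. The chain rule for relative entropy gives

$$\kappa_k-\kappa_{k-1}=\frac d{2\eta^2}\,\mathbb E_{\mathbb P}\|\Gamma_k(U-U_{\ell_k})\|_{\rm F}^2\le\frac{5A^2}{2\eta^2}\sum_{i\le k}d\,\mathbb E_{\mathbb P}b_i, \tag{21}$$

where $\|\cdot\|_{\rm F}$ is the Euclidean norm on tensors.

*The entropy bounds the overlaps.* Under $\mathbb Q$, the likelihood of $Y_1,\dots,Y_{k-1}$ depends on $u$ only through levels at most $\ell_{k-1}$. Given these observations, which determine $V_k$, the vectors $u_\iota$ of higher level are therefore still independent and uniform.

The projection of $V_k$ onto any one block has dimension at most $k$. If $v$ is a uniform unit vector in $\mathbb R^d$ and $\dim V\le k$, then

$$\mathbb E\exp\big(\tfrac d4\|\operatorname{proj}_Vv\|^2\big)\le2^{k/2}.$$

To see this, write a standard Gaussian vector as $g=\|g\|v$, apply Jensen's inequality to $\|g\|^2$, and use $\mathbb E\exp(\|\operatorname{proj}_Vg\|^2/4)\le2^{k/2}$.

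Hence $\mathbb E_{\mathbb Q}\exp(db_k/4)\le2^{mk/2}$. The entropy inequality $\mathbb E_{\mathbb P}X\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln\mathbb E_{\mathbb Q}e^X$ now yields

$$d\,\mathbb E_{\mathbb P}b_k\le4\kappa_{k-1}+2mk. \tag{22}$$

*Conclusion.* By induction, (21) and (22) bound $d\,\mathbb E_{\mathbb P}b_{T+1}$ by a number that does not depend on $d$ or on the method.

Since $\ell_T=G+KJ<WJ$, the sum $b_{T+1}$ includes the last level. On the event of Lemma 6.5, a successful output has $\Psi(\hat x)=\hat x$ and

$$1\le\sum_{\text{last level}}z_\iota(\hat x)^2\le(1+W\hat R^2)\,b_{T+1}.$$

By Markov's inequality, the probability of this tends to zero. □

### 6.6 Proof of the lower bound and consequences

*Proof of Theorem 6.1* Let $C_p$ be the constant of Lemma 6.5(b), and let $C_4=\max\{48C_3,8C_1\}$. Put

$$\delta=\Big(\frac{16C_p\varepsilon}L\Big)^{1/3},\qquad j=\Big\lfloor\frac{\Delta}{C_4K\varepsilon\delta}\Big\rfloor,\qquad W=2K+1,\qquad \hat R=\frac R\delta.$$

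We have $\Delta/(\varepsilon\delta)=(16C_p)^{-1/3}N$. So, for small enough $c_p$, the condition $K\le c_pN$ gives $j\ge1$ and $Kj^2\ge c_pN^2/K$. The condition $R\ge\Delta/(K\varepsilon)$ gives $\hat R\ge8C_1j$.

Define $f(x)=16\varepsilon\delta\,F(x/\delta)$. On the event of Lemma 6.5,

$$f(0)-\inf f\le16\varepsilon\delta\,C_3jW\le\Delta,$$

and for $1\le k\le p$,

$$\|\nabla^{k+1}f\|\le16\varepsilon\delta^{-k}C_p\hat R^{3-k}=LR^{3-k}.$$

Thus $f\in\mathcal F_p(\Delta,L,R)$. A point $x$ is $\varepsilon$-stationary for $f$ exactly when $\|\nabla F(x/\delta)\|\le\frac1{16}$.

The method makes $G\le Kj^2\le KJ$ first-order evaluations, so $G+KJ<WJ$. By Lemmas 6.5 and 6.6, for large $d$ its success probability, conditional on the event of Lemma 6.5, is below $\frac12$. Some realization of $f$ in that event therefore has success probability below $\frac12$. □

Let $G^*(K)$ be the least $G$ with the following property. In every dimension, some randomized method with at most $K$ Hessian and $G$ first-order evaluations finds an $\varepsilon$-stationary point of every $f\in\mathcal F_p(\Delta,L,R)$ with probability at least $\frac12$.

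**Theorem 6.7** (Optimal tradeoff) *For every $p\ge3$ there is $c_p\in(0,1)$ such that the following holds. Put $K_0=\Delta/(R\varepsilon)$. If $1\le K_0\le c_pN$ and $K$ is an integer with $0\le K\le c_pN$, then*

$$c_p\,\frac{N^2}{\max\{K,K_0\}}\le G^*(K)\le C\,\frac{N^2}{\max\{K,K_0\}}.$$

*The upper bound is attained by a deterministic method.*

*Proof* For the lower bound, apply Theorem 6.1 with $\lceil\max\{K,K_0\}\rceil$ Hessians, and decrease $c_p$.

If $K\ge K_0$, apply Corollary 5.2. Since $\|B_{\rm last}\|\le LR^2$ and $R/r=2^8N/K_0\le2^8N$, we have $\Lambda\le CN\le CN^2/K$.

If $K<K_0$, take $j=\lceil R/(2r)\rceil\le CN/K_0$. Then $\rho\ge R$, so $B=0$ is admissible at every point. By Theorem 5.1, the method needs no Hessians and at most $CN^2/K_0$ first-order evaluations. □

**Corollary 6.8** *Fix $p\ge3$.*

*(a) Let $N$ be sufficiently large in terms of $p$, and let $s$ be an integer with $1\le s\le N^2$. Consider methods whose iterations use at most one Hessian and $s$ first-order evaluations. On $\mathcal F_p(\Delta,L,\Delta/\varepsilon)$, their optimal worst-case number of iterations is $\Theta_p(N/\sqrt s)$.*

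*(b) On $\mathcal F_p(1,1,1)$, for sufficiently small $\varepsilon$ and $0\le K\le c_p\varepsilon^{-4/3}$,*

$$G^*(K)=\Theta_p\big(\min\{\varepsilon^{-5/3},\ \varepsilon^{-8/3}/K\}\big),$$

*where the second entry is infinite if $K=0$.*

*Proof* (a) Here $K_0=1$. If $k\ge1$ iterations suffice, Theorem 6.7 gives $k>c_pN$ or $sk\ge c_pN^2/k$. In both cases $k\ge c_pN/\sqrt s$.

Conversely, run Algorithm 1 with $j=\lceil\sqrt s\rceil$. It uses $O(N/\sqrt s)$ Hessians and, since $\Lambda\le CN$, $O(N\sqrt s)$ first-order evaluations. Begin a new iteration at each Hessian evaluation and after every $s$ first-order evaluations. This gives $O(N/\sqrt s)$ iterations.

(b) Here $N=\varepsilon^{-4/3}$ and $K_0=1/\varepsilon$, so the statement is a case of Theorem 6.7. □

## 7 Discussion

In the range $K_0\le K\le c_pN$, the product of the Hessian and gradient counts of an optimal method is of order $N^2$. In the setting of Corollary 6.8(a), passing from one stage to $s$ stages divides the number of iterations by $\sqrt s$ and multiplies the number of gradients by $\sqrt s$, up to constants. On $\mathcal F_p(1,1,1)$, any budget of at most $1/\varepsilon$ Hessians saves only a constant factor.

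The results also limit what a high local order can mean globally. A method that evaluates derivatives up to order $p$ reaches the exponent $(p+1)/p$ [6]. On $\mathcal F_p(1,1,1)$, a method with one Hessian and a bounded number of other evaluations per iteration can reach $4/3$, but no smaller exponent, however large $p$ is.

The experiments in [4] show an exchange of the same kind between iterations and gradients. Our worst-case bounds do not explain the particular ratios observed there, and we make no convergence claim for M5–LBFGS itself.

Algorithm 1 is a theoretical construction. Its constants are large, it needs $L$, and it uses the spectral decomposition of a dense matrix. The dimension in Theorem 6.1 is also very large. We have not shown that the factor $\sqrt n$ in Corollary 5.3 is optimal, or that the additive term $\Lambda$ is necessary. It also remains open how much of the tradeoff can be attained with limited memory.

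## 8 Conclusions

We determined the tradeoff between Hessian and gradient evaluations for finding stationary points of nonconvex functions with Lipschitz third derivative. On the classes (12), in the parameter range of Theorem 6.7, the optimal dimension-free number of first-order evaluations with $K$ Hessians is of order $N^2/\max\{K,K_0\}$. A deterministic multi-stage method with a frozen Hessian attains this order. Neither randomization nor any fixed amount of further smoothness improves it.
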